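# The Price of Mini-batches in NDCG Maximization: Optimal Guarantees Independent of List Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking models are evaluated by NDCG on lists of $N$ items, but are trained with losses that involve only $B\ll N$ items at a time. We determine how much NDCG this must cost. For an arbitrary model class and data distribution, we give an algorithm that calls a $B$-item learner polylogarithmically many times in $N$ and competes with the best full-list NDCG in the class. With one relevant item per query, its regret can be made arbitrarily close to $1/\lfloor (B+1)^2/4\rfloor$, whatever the list length. This constant is optimal. On long lists, any black-box method that beats it needs $|\mathcal H|^{\Omega(1)}$ samples or calls for some model class $\mathcal H$, even if it can minimize every $B$-item loss exactly. With arbitrary graded relevance, the optimal regret is $\Theta(\log B/B^2)$. For top-$K$ NDCG with one relevant item and $K\le B$, it is $\Theta(K/(B^2\log(K+1)))$.

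## 1 Introduction

NDCG is the standard measure of ranking quality in retrieval and recommendation. If item $x$ has relevance $y(x)$ for a query $q$ and is placed at position $\pi(x)$, then

$$\mathrm{NDCG}_q=\frac1{Z_q}\sum_x\frac{2^{y(x)}-1}{\log_2(1+\pi(x))},\tag{1}$$

where $Z_q$ makes the best ranking score one. Top-$K$ NDCG keeps only the first $K$ positions.

Each position depends on the whole list, while a training step can afford only a few items. Qiu et al. (2022) addressed this conflict with SONG and K-SONG. These algorithms reach stationary points of smooth NDCG surrogates at a cost per step that is independent of the list length. Their work leaves a more basic question: *how much of the best achievable NDCG can training on a few items at a time recover?*

There are two obstacles. First, a sampled list rarely contains the few items that decide whether a relevant item is first or tenth. Second, when no model in the class is perfect, concentrating on hard items can spend capacity on queries that the best model gives up on. Both obstacles remain if every mini-batch loss can be minimized globally.

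We answer the question for black-box access to the model class. The *price* of batch size $B$ is the least worst-case regret achievable by optimizing $B$-item objectives, at a cost subpolynomial in the size of the class. The paper has three main results.

- **An algorithm.** We reduce the maximization of true NDCG to a short sequence of $B$-item training problems. No smoothness, margin, noise or realizability assumption is needed.
- **A lower bound.** It covers every loss on $B$ real-valued scores, every adaptive sampler and every way of combining the trained models.
- **The price.** With one relevant item, the two bounds coincide for every discount, every $N$ and every $B$. The table gives the limits as $N\to\infty$.

| Metric | Labels | Price |
|---|---|---|
| NDCG, reciprocal rank, top-1 accuracy | one relevant item | exactly $1/\lfloor (B+1)^2/4\rfloor$ |
| NDCG | arbitrary grades | between $(4-o(1))\frac{\log_2B}{B^2}$ and $(8+o(1))\frac{\log_2B}{B^2}$ |
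| Top-$K$ NDCG, $K\le B$ | one relevant item | $\Theta\big(K/(B^2\log(K+1))\big)$ |

In the first row, pairwise training costs $1/2$, and lists of 19 items cost $0.01$ however large the catalog is.

Our guarantee differs in kind from that of SONG. It is global and concerns the metric itself, but it includes the error of the learner on the short-list problems. The algorithm also makes forward passes over full lists to select its batches.

## 2 Related Work

**NDCG optimization.** The compositional approach of Qiu et al. (2022) is developed further by Wang and Yang (2022) and Jiang et al. (2026). For nonconvex objectives, these works bound the gradient of a surrogate. We take two ideas from Qiu et al.: keeping a running state for each query-item pair, and selecting top items by a threshold. Consistency results (Ravikumar et al., 2011; Pu et al., 2026) concern the unrestricted optimal ranker, whereas we compete with a given class. AdaRank (Xu and Li, 2007) boosts a learner that is already evaluated on full lists.

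**Negative sampling and reductions.** Sampled metrics can reverse the comparison of two models (Krichene and Rendle, 2020). Reddi et al. (2019) and Xiong et al. (2021) study hard-negative mining. Ailon and Mohri (2008) reduce pairwise ranking losses to classification.

The closest agnostic guarantee comes from robust learning (Feige et al., 2015; Ahmadi et al., 2024). If negatives are treated as perturbations, it gives top-1 error $2\,\mathrm{OPT}+\epsilon$ from a pairwise oracle. This implies our upper bound of $1/2$ for top-1 accuracy at $B=2$. We know of no earlier agnostic bound that tends to zero with $B$ uniformly in $N$. Cohen et al. (2025) shrink label spaces by multiplicative weights, in order to bound sample complexity. Our update uses the exponential weights of Freund and Schapire (1997).

**Partial rankings and polynomials.** Bentert and Skowron (2020) and Halpern et al. (2024) characterize the positional scores that can be computed from $B$-item subsets. They are the polynomials of degree less than $B$, so our price measures what is lost outside this class. The duality between one-sided polynomial bounds and moment matching is standard for limited independence (Bazzi, 2009; Benjamini et al., 2012). To treat real-valued scores we use a construction of Gravin et al. (2023).

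## 3 Preliminaries

Throughout, $N,B\ge2$ and $[m]=\{1,\dots,m\}$. A query $q$ has a list $\mathcal S_q$ of at most $N$ items. A model $h\in\mathcal H$ assigns real scores $h_q(x)$. We write $r(h;x,A)$ for the rank of $x$ within $A\subseteq\mathcal S_q$, with ties broken by a fixed order.

A *discount* is a nonincreasing function $D:\mathbb N\to[0,1]$ with $D(1)=1$. Let $Z_k=\sum_{r\le k}D(r)$. A labelled query $(q,a)$ carries gains $a(x)\ge0$ whose decreasing rearrangement satisfies $\sum_ka_{(k)}D(k)=1$. Labelled queries come from an unknown distribution, and the value of a ranker $\pi$ is

$$V(\pi)=\mathbb E\sum_{x\in\mathcal S_q}a(x)D(\pi_q(x)).$$

We write $V(h)$ when the ranker sorts by $h$. NDCG is the case $D(r)=1/\log_2(1+r)$ and $a(x)=(2^{y(x)}-1)/Z_q$. For top-$K$ NDCG, set $D(r)=0$ for $r>K$.

Let $W$ be a known bound on $\sum_xa(x)$. With one relevant item, $W=1$. For NDCG with at most $N^+$ relevant items, we may take $W=\log_2(1+N^+)$.

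**Reductions.** A *$B$-item objective* is a finite sum

$$c(h)=\sum_i\varphi_i\big((h_{q_i}(x))_{x\in S_i}\big),\qquad S_i\subseteq\mathcal S_{q_i},\quad |S_i|\le B,$$

with arbitrary real functions $\varphi_i$. An *oracle* returns a maximizer of $c$ over $\mathcal H$.

A *reduction* is given a bound $H\ge|\mathcal H|$. It may draw labelled queries, call the oracle adaptively, evaluate the returned models anywhere, and compute without limit. It must rank a fresh query, and may call the oracle after seeing it. Its *cost* is the largest number of labelled queries plus calls that it uses. Its *regret* is $\sup_hV(h)$ minus the expected value of its output.

We define $\mathsf{price}_{N,B}$ as the infimum of the worst-case regret over reductions of cost $H^{o(1)}$, for fixed $N$ and $B$. We write $\mathsf{price}^1_{N,B}$ when every query has exactly one relevant item. Some cost restriction is needed: by fixing comparisons one at a time, a pairwise oracle can enumerate all behaviors of $\mathcal H$ on a sample.

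**Majorants.** A *majorant* of $D$ on $[m]$ is a polynomial $P$ of degree less than $B$ with $P\ge D$ on $[m]$. Its *gap* is $\frac1m\sum_{r\le m}(P(r)-D(r))$. Let $e_{m,B}(D)$ be the least possible gap.

## 4 Optimizing NDCG with Short Lists

Polynomials in the rank have unbiased short-list estimators whose size does not depend on the list length.

**Lemma 1.** *Let $P$ have degree less than $B$ and be nonnegative on $[m]$, with average $\bar P$ there. Let $x\in A$ with $|A|=m$. Form $S$ from $x$ and a uniformly random set of $\min(m,B)-1$ other items of $A$. There is a function $\phi$, depending only on $P,m,B$, such that*

$$\mathbb E\,\phi(r(h;x,S))=P(r(h;x,A))\quad\text{for all }h,\qquad |\phi|\le\Lambda\bar P,\quad \Lambda=2^{O(B)}.$$

If $P$ is a majorant, then $P(r(h;x,A))$ overestimates the discount that $h$ gives to $x$ on the full list. For one item, the overestimate can be large. Its average over $A$ is controlled by the gap for every $h$, because the ranks within $A$ form a permutation. Our algorithm turns this average statement into a guarantee for each item.

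The algorithm takes a *scheme*, which consists of:

- a decomposition $D=D_0+\dots+D_L$ into nonnegative nonincreasing layers;
- a majorant $P_{l,m}$ of $D_l$ on $[m]$, for every $l$ and every $m\le N$;
- a level map $j:\mathbb R_+\to\{0,\dots,L\}$.

An item of gain $a$ is trained on the layers $l\ge j(a)$. Only the second bound of Theorem 2 needs more than one layer, so the reader may first take $L=0$. Define

$$e_l=\max_{m\le N}\operatorname{gap}(P_{l,m}),\qquad M=\sum_l\max_{r\le m\le N}P_{l,m}(r)\ge1,$$

$$\beta=\sup_{a,\pi}\sum_xa(x)\Big[\sum_{l\ge j(a(x))}e_l+\sum_{l<j(a(x))}D_l(\pi(x))\Big],$$

where the supremum is over admissible gains and all rankings. For $L=0$ we have $\beta\le We_0$.

Given models $h_1,h_2,\dots$, the following recursion can be run on any query without its labels. Start from $\rho_1(x,j)=0$ for $x\in\mathcal S_q$ and $0\le j\le L$. In round $t$, draw an independent $\xi_t$ uniformly from $(0,1)$ and set

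$$U_{t,l}(x)=\sum_{j\le l}e^{\eta\rho_t(x,j)},\qquad \pi_t=\text{the ranking by decreasing }U_{t,L},\tag{2}$$

$$A_{t,l}(x)=\{x':U_{t,l}(x')\ge\xi_tU_{t,l}(x)\},\qquad v_{t,l}(x;h)=P_{l,|A_{t,l}(x)|}\big(r(h;x,A_{t,l}(x))\big),\tag{3}$$

$$\rho_{t+1}(x,j)=\rho_t(x,j)+\sum_{l\ge j}\big(v_{t,l}(x;h_t)-e_l\big)-D(\pi_t(x)).\tag{4}$$

We call $A_{t,l}(x)$ the *pool* of $x$. The state $\rho$ records how far the estimates for an item have exceeded the discounts that the algorithm gave it. The training objective of round $t$ is

$$\Psi_t(h)=\mathbb E_{(q,a),\xi}\sum_xa(x)\sum_{l\ge j(a(x))}v_{t,l}(x;h).\tag{5}$$

> **Algorithm 1: Batch Aggregation for NDCG (BANG)**
>
> For $t=1,\dots,T$:
> 1. Draw $s$ fresh labelled queries. On each, run (2)–(4) with $h_1,\dots,h_{t-1}$ to obtain the pools of round $t$.
> 2. Form the empirical version $\widehat\Psi_t$ of (5). Replace each $v_{t,l}$ by the average of $J=\lceil\Lambda^2\rceil$ independent estimators from Lemma 1.
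> 3. Train $h_t$ on the $B$-item objective $\widehat\Psi_t$.
>
> To rank a new query, draw $\tau$ uniformly from $[T]$, run (2)–(4) and output $\pi_\tau$.

**Theorem 1.** *Let $N'=N(L+1)$ and $\eta=\sqrt{8\ln N'/T}/(3M)$. For every class, distribution and training method, the regret of BANG is at most*

$$\beta+\alpha+3MW\sqrt{\frac{\ln N'}{2T}},\qquad\text{where}\quad \alpha=\frac1T\sum_{t=1}^T\mathbb E\Big[\sup_{h\in\mathcal H}\Psi_t(h)-\Psi_t(h_t)\Big].$$

*If $\mathcal H$ is finite and Step 3 uses an oracle, then $\alpha\le2MW\sqrt{\ln|\mathcal H|/s}$.*

It remains to find majorants with small gaps. Put

$$w_B=1/\lfloor(B+1)^2/4\rfloor.$$

Call $D$ *completely monotone* if $D(r)=\int(1-p)^{r-1}\mu(dp)$ for a finite measure $\mu$ on $[0,1]$. Top-1 accuracy and reciprocal rank have this form. So does the NDCG discount, for all real $r\ge1$, because

$$\frac1{\ln(1+r)}=\int_0^\infty(1+r)^{-z}\,dz=\int_0^\infty\!\!\int_0^\infty\frac{u^{z-1}}{\Gamma(z)}e^{-(1+r)u}\,du\,dz.$$

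**Lemma 2.** *On every $[m]$, a completely monotone $D$ has a majorant with values at most $D(1)$ and gap at most $w_BD(1)$.*

**Theorem 2.** *Consider NDCG and let $\epsilon\in(0,1)$. With $T=O(W^2\epsilon^{-2}\log N)$ oracle calls and $s=O(W^2\epsilon^{-2}\log(2|\mathcal H|))$ queries per call, BANG has regret at most*

- *$w_B+\epsilon$, when each query has one relevant item;*
- *$w_B(b+\log_2b+10)+\epsilon$ with $b=\log_2(1/w_B)$, for arbitrary graded relevance.*

**Remark.** Neither regret bound depends on the list length or the number of relevant items. Since $W\le\log_2(1+N)$, the number of calls is always polylogarithmic in $N$.

## 5 Optimizing Top-$K$ NDCG with Short Lists

For $K\ge2$, the cutoff destroys complete monotonicity. We handle it by approximating step functions.

**Lemma 3.** *There is an absolute constant $C$ such that, for all $k$ and $m$, the function $\mathbb I(r\le k)$ has a majorant on $[m]$ with values at most $C$ and gap at most $C\min(k,B)/B^2$.*

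**Theorem 3.** *For every discount, BANG has regret at most $CWZ_B/B^2+\epsilon$, with $T$ and $s$ as in Theorem 2. For top-$K$ NDCG, this is*

$$O\Big(\frac{W\min(K,B)}{B^2\log(1+\min(K,B))}\Big)+\epsilon.$$

**Remark.** The batch need not contain $K$ items. The first term is $O(W/(B\log B))$ for every $K$, and the top-$K$ selector is never smoothed in the metric.

## 6 Matching Lower Bounds

Call a random ranking *$B$-uniform* if its restriction to every set of at most $B$ items is uniform. Such a ranking can favor the relevant items. The next theorem shows that a reduction cannot exploit this advantage.

**Theorem 4.** *Suppose that for each $k$-subset $Y\subseteq[m]$ there is a $B$-uniform ranking $\pi_Y$ of $[m]$ with $\mathbb E\sum_{x\in Y}D(\pi_Y(x))/Z_k\ge V^*$. For every $\delta>0$ there is an integer $C$ such that the following holds for all $n\ge2$. Any reduction of cost at most $\delta n$ on input $H=n^C$ has regret at least*

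$$V^*-\frac{kZ_m}{mZ_k}-3\delta$$

*on some instance with $m$ items and $k$ relevant items per query.*

Together with the upper bounds, this determines the price.

**Theorem 5.**

*(a) For every discount, $\mathsf{price}^1_{N,B}=\max_{m\le N}e_{m,B}(D)$.*

*(b) For a completely monotone discount,*

$$\int_{(0,1]}\Big(w_B-\frac1{pN}\Big)_+\mu(dp)\le\mathsf{price}^1_{N,B}\le w_B.$$

*In particular, for NDCG, reciprocal rank and top-1 accuracy, $\mathsf{price}^1_{N,B}/w_B\to1$ whenever $N/B^2\to\infty$.*

*(c) For NDCG with graded relevance, as $B\to\infty$,*

$$(4-o(1))\frac{\log_2B}{B^2}\le\sup_N\mathsf{price}_{N,B}\le(8+o(1))\frac{\log_2B}{B^2}.$$

*(d) For top-$K$ NDCG with $K\le B$, $\ \sup_N\mathsf{price}^1_{N,B}=\Theta\big(K/(B^2\log(K+1))\big)$.*

**Remark.** Part (a) describes a sharp threshold. Any regret above the price is achievable at cost $O(\log H)$, and any regret below it requires cost $H^{\Omega(1)}$. The lower bound concerns black-box access. It does not cover methods, such as SONG, that use a particular parametrization of the class.

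## 7 Practical Strategies

**Ordinary classification batches.** The optimal constant uses up to $2^{O(B)}$ short lists per relevant item and layer. For NDCG, one list suffices at the larger price $W/B$.

Take $L=0$ and draw $p\sim\mu$. Keep each other item in the pool of $x$ independently with probability $p$. If more than $B-1$ remain, keep a uniformly random $B-1$ of them. Give reward one when $x$ is ranked first.

The proof of Lemma 2 shows that the expected reward is a majorant with gap at most $1/B$. Theorem 1 therefore applies with $M=J=1$ and $\beta\le W/B$. Step 3 is then weighted classification among at most $B$ candidates, the task for which sampled softmax is commonly used.

**Inexact training.** The first part of Theorem 1 allows Step 3 to run SGD on a smooth relaxation. Each step then touches $B$ items. The errors of the learner are averaged over the rounds and do not accumulate.

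## 8 Conclusion

Training on $B$ items at a time costs an amount of NDCG that is bounded independently of the list length. We determined this amount exactly for one relevant item, and within an asymptotic factor of two for graded relevance. The exact graded constant remains open. The results are theoretical, and evaluating up to $T$ models per query is the main obstacle to using the algorithm directly.

## Appendix A: Per-round Complexity

The majorants and their estimators do not depend on the data and can be tabulated once.

One round of (2)–(4) on one query needs $N$ forward evaluations. The pools of a layer are prefixes of one sorted list, so all ranks within pools can be found by a sweep with an order-statistics tree. The remaining work is $O((L+1)N(B+\log N))$ arithmetic operations.

Each training or test query goes through at most $T$ rounds, however many steps the learner takes. Each relevant training pair contributes at most $J(L+1)$ terms to $\widehat\Psi_t$.

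## Appendix B: Analysis

### B.1 Proof of Theorem 1

Fix the trained models and a fresh query. Write $\omega=e^{\eta\rho_t}$ and $z=\rho_{t+1}-\rho_t$, and omit the index $t$. We first show that, conditionally on the past,

$$\mathbb E_{\xi}\sum_{x,j}\omega(x,j)z(x,j)\le0.\tag{6}$$

Exchanging the sums over $j$ and $l$ gives

$$\sum_{x,j}\omega z=\sum_l\sum_xU_l(x)\big(v_l(x;h_t)-e_l\big)-\sum_xU_L(x)D(\pi(x)).$$

Let $m_l(\lambda)=|\{x:U_l(x)\ge\lambda\}|$ and substitute $\lambda=\xi U_l(x)$. The ranks within $\{U_l\ge\lambda\}$ are a permutation of $[m_l(\lambda)]$. Hence

$$\begin{aligned}
\mathbb E_\xi\sum_xU_l(x)\big(v_l(x;h_t)-e_l\big)
&=\int_0^\infty\sum_{r\le m_l(\lambda)}\big(P_{l,m_l(\lambda)}(r)-e_l\big)\,d\lambda\\
&\le\int_0^\infty\sum_{r\le m_l(\lambda)}D_l(r)\,d\lambda\\
&\le\int_0^\infty\sum_{r\le m_L(\lambda)}D_l(r)\,d\lambda=\sum_xU_L(x)D_l(\pi(x)).
\end{aligned}$$

The last line uses $U_l\le U_L$ and the fact that $\pi$ sorts by $U_L$. Summing over $l$ proves (6).

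Every $z(x,j)$ lies in $[-M-1,M]$, an interval of length at most $3M$. Let $\Phi_t=\sum_{x,j}e^{\eta\rho_t(x,j)}$. Apply Hoeffding's lemma, with $(x,j)$ drawn proportionally to $\omega$ and independently of $\xi_t$. It gives $\mathbb E\Phi_{t+1}\le e^{9M^2\eta^2/8}\,\mathbb E\Phi_t$. By Jensen's inequality, every $(x,j)$ satisfies

$$\mathbb E\rho_{T+1}(x,j)\le\frac{\ln N'}\eta+\frac{9M^2\eta T}8=3M\sqrt{T\ln N'/2}.$$

Take $j=j(a(x))$, multiply by $a(x)/T$, sum over $x$ and average over $(q,a)$. By (4) and (5),

$$\frac1T\sum_t\mathbb E\,V(\pi_t)\ge\frac1T\sum_t\Psi_t(h_t)-\mathbb E\sum_xa(x)\sum_{l\ge j(a(x))}e_l-3MW\sqrt{\frac{\ln N'}{2T}}.$$

Removing items cannot increase a rank, so $v_{t,l}(x;h)\ge D_l(r(h;x,\mathcal S_q))$. Thus, for every $h$,

$$\Psi_t(h)\ge V(h)-\mathbb E\sum_xa(x)\sum_{l<j(a(x))}D_l(r(h;x,\mathcal S_q)).$$

Combining the last two displays and averaging over training proves the regret bound.

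For the bound on $\alpha$, condition on $h_1,\dots,h_{t-1}$. Let $\overline\Psi_t$ be the empirical objective with the exact values $v_{t,l}$. Then $\overline\Psi_t(h)$ averages $s$ independent terms in $[0,MW]$ and has mean $\Psi_t(h)$. Given the queries and pools, $\widehat\Psi_t(h)$ averages $sJ$ independent terms bounded in absolute value by $\Lambda MW$, and has mean $\overline\Psi_t(h)$.

So $\widehat\Psi_t(h)-\Psi_t(h)$ is centered and sub-Gaussian with variance proxy $2M^2W^2/s$. Since $h_t$ maximizes $\widehat\Psi_t$, its expected suboptimality is at most

$$\mathbb E\max_h(\widehat\Psi_t-\Psi_t)(h)\le2MW\sqrt{\ln|\mathcal H|/s}.\qquad\blacksquare$$

### B.2 Proof of Theorem 2

Write $w=w_B$. For one relevant item, use $L=0$ and Lemma 2. Then $M=1$ and $\beta\le w$.

For graded relevance, let $L=\lceil\log_2N\rceil$. Put $I_l=(2^{-l-1},2^{-l}]$ for $l<L$ and $I_L=[0,2^{-L}]$, and let

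$$D_l(r)=\int_{I_l}(1-p)^{r-1}\mu(dp).$$

Lemma 2 gives $M=1$ and $e_l\le w\mu(I_l)$. Let $j(a)$ be the largest $j\in\{0,\dots,L\}$ with $2^{-j}\ge a/w$, or $0$ if there is none. We bound the two parts of $\beta$.

*Omitted layers.* If $l<j(a)$ and $p\in I_l$, then $a<pw$. These layers therefore contribute at most

$$\int_{(0,1]}pw\sum_{r\ge1}(1-p)^{r-1}\,\mu(dp)\le w.$$

*Retained layers.* The normalization gives $a_{(k)}\le1/Z_k$. Hence $j=j(a_{(k)})$ satisfies $2^{-j}\le2/(wZ_k)$. This follows from maximality if $j<L$, and from $Z_k\le N$ if $j=L$.

For $0<z\le1/2$ we have $D(1+1/z)\ge\mu([0,z])/4$, that is,

$$\mu([0,z])\le4/\log_2(2+1/z).$$

This inequality is trivial for $z>1/2$. So $\sum_{l\ge j}e_l\le w\theta_k$, where

$$\theta_k=\min\{1,\ 4/\log_2(2+wZ_k/2)\}.$$

Let $u=\log_2(1+k)$ and $u_0=b+\log_2b+9$. We claim that $u\theta_k\le u_0$, which is clear if $u\le u_0$.

Suppose $u>u_0$. From $Z_k\ge k/u$ we get $\log_2(2+wZ_k/2)\ge u-b-1-\log_2u$. Since $b\ge1$, we have $u_0\le10b$, and so $u_0-b-1-\log_2u_0\ge8-\log_210>4$. The function $(b+1+\log_2u)/u$ decreases for $u\ge u_0$. Therefore

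$$u\theta_k\le\frac4{1-(b+1+\log_2u_0)/u_0}\le u_0.$$

The retained layers thus contribute at most $wu_0\sum_ka_{(k)}D(k)=wu_0$. Hence $\beta\le w(u_0+1)$, and Theorem 1 applies. ∎

### B.3 Proof of Theorem 3

On $[m]$, write $D(r)=\sum_{k\le m}c_k\mathbb I(r\le k)$, with $c_k=D(k)-D(k+1)$ for $k<m$ and $c_m=D(m)$. The $c_k$ are nonnegative and sum to one. Also,

$$\sum_kc_k\min(k,B)=Z_{\min(m,B)}\le Z_B.$$

The same combination of the majorants in Lemma 3 has values at most $C$ and gap at most $CZ_B/B^2$. Apply Theorem 1 with $L=0$. The top-$K$ bound follows from $\sum_{r\le k}1/\log_2(1+r)=O(k/\log(1+k))$. ∎

### B.4 Proof of Theorem 4

Two more lemmas are needed. The first passes from rankings to scores.

**Lemma 4.** *For the rankings $\pi_Y$ of Theorem 4 and any $\delta>0$, there are a finite set $\Omega\subset\mathbb R^m$ and laws $\nu,\nu_Y$ on $\Omega$ such that:*

- *$\nu$ has full support;*
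- *$\nu_Y$ and $\nu$ have the same marginal on every set of at most $B$ coordinates;*
- *under $\nu_Y$, each ranking has at least $1-\delta$ times its probability under $\pi_Y$.*

The second compares the tails of two sums whose terms have equal means.

**Lemma 5.** *Let $\nu$ have full support on a finite set $\Omega$. There is a constant $C_1=C_1(\nu)$ with the following property. Let $n\ge2$, let $\nu_1,\dots,\nu_n$ be laws on $\Omega$, and let $c(h)=\sum_{q\le n}c_q(h_q)$, where $\int c_q\,d\nu_q=\int c_q\,d\nu$ for each $q$. Then some $\tau$ satisfies*

$$\Pr_{h\sim\otimes_q\nu_q}[c(h)>\tau]\le1/n,\qquad\Pr_{h\sim\nu^{\otimes n}}[c(h)\ge\tau]\ge n^{-C_1}.$$

*Proof of Theorem 4.* Take $\Omega,\nu,\nu_Y$ from Lemma 4. Queries are uniform on $[n]$, and models are elements of $\Omega^n$.

The sets $\{h:\sum_qc_q(h_q)\ge\tau\}$ are halfspaces in the one-hot encoding of $h$. Their VC dimension is at most $v=n|\Omega|+1$. By Haussler and Welzl (1987), there is a set of $O((v/\varepsilon)\log(v/\varepsilon))$ points that meets every such halfspace of $\nu^{\otimes n}$-measure at least $\varepsilon$. Let $\mathcal H_0$ be this set for $\varepsilon=n^{-C_1}$. Then $|\mathcal H_0|+1\le n^C$, with $C$ independent of $n$.

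Independently for each $q$, draw a uniform $k$-subset $Y_q$, give each of its items gain $1/Z_k$, and draw $h_q^*\sim\nu_{Y_q}$. Let $\mathcal H=\mathcal H_0\cup\{h^*\}$. Then $\mathbb EV(h^*)\ge V^*-\delta$. The oracle returns the first maximizer in $\mathcal H_0$, unless $h^*$ is strictly better.

Compare the real run with a run that uses the same samples and coins but optimizes only over $\mathcal H_0$. Given all the sets $Y_q$, the calls of this second run are independent of $h^*$. By Lemma 4, each call $c$ satisfies the hypothesis of Lemma 5 with $\nu_q=\nu_{Y_q}$. The net property gives $\max_{\mathcal H_0}c\ge\tau$, so $h^*$ is strictly better with probability at most $1/n$. The two runs therefore agree except with probability $\delta$.

The test query occurs in the sample with probability at most $\delta$. Otherwise its labels are independent of the output of the second run, whose expected value is then $kZ_m/(mZ_k)$. The real run thus has expected value at most $kZ_m/(mZ_k)+2\delta$. Some realization of the instance has the claimed regret. ∎

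### B.5 Proof of Theorem 5

We use the following classical facts (Szegő, 1975, Chapter 4 and Theorem 7.32.1; Gautschi, 2004, Section 1.4).

**(Q1)** Let $d=\lfloor(B-1)/2\rfloor$. The Gauss–Radau rule for odd $B$, and the Gauss–Lobatto rule for even $B$, define a random variable $X_B\in[0,1]$ with the uniform moments of all orders below $B$. Its atoms are $0$, $d$ interior points, and also $1$ when $B$ is even. Its mass at $0$ is $w_B$.

The interior atoms are the zeros of the Jacobi polynomial $P_d^{(1,0)}(1-2u)$ for odd $B$, and of $P_d^{(1,1)}(1-2u)$ for even $B$. On $[0,1]$, each polynomial attains its largest absolute value, $d+1$, at $u=0$.

**(Q2)** For a probability density on $[0,1]$ with orthonormal polynomials $p_i$, the Radau rule with $d+1$ nodes, one of them $0$, is a law on $[0,1]$ that matches all moments up to order $2d$. Its mass at $0$ is $1/\sum_{i\le d}p_i(0)^2$. For the density $k(1-u)^{k-1}$ we have $p_i(0)^2=(2i+k)/k$, so this mass is $k/((d+1)(d+k))$.

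**Part (a).** The upper bound is Theorem 1 with $L=0$ and optimal majorants. For fixed $N,B,\epsilon$, its cost is $O(\log H)$.

For the lower bound, linear programming duality gives

$$e_{m,B}(D)=\max_R\mathbb ED(R)-Z_m/m,\tag{7}$$

where $R$ ranges over random variables on $[m]$ with the uniform moments of all orders below $B$. Place the relevant item at an optimal $R$ and order the others uniformly.

Given $R$, the probability that exactly $i'$ of $i$ specified other items precede the relevant one is

$$\binom{R-1}{i'}\binom{m-R}{i-i'}\Big/\binom{m-1}i.$$

For $i<B$, this is a polynomial in $R$ of degree less than $B$. The other items are exchangeable, so the ranking is $B$-uniform. Apply Theorem 4 with $k=1$. A cost of $H^{o(1)}$ is at most $\delta n$ for large $n$, and $\delta$ is arbitrary.

**Part (b).** The upper bound follows from (a) and Lemma 2.

Let $R=1+\mathrm{Bin}(N-1,X_B)$. If $X_B$ were uniform, $R$ would be uniform on $[N]$. The conditional moments of $R$ of order below $B$ are polynomials in $X_B$ of degree below $B$. So $R$ is feasible in (7).

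For $f(u)=(1-pu)^{N-1}$ we have $\mathbb E(1-p)^{R-1}=\mathbb Ef(X_B)$. If $p>0$, then

$$\mathbb Ef(X_B)-\int_0^1f\ge w_B-\frac1{pN}.$$

The left side is also nonnegative for every $p$. To see this, let $g$ be the Hermite interpolant of $f$ at the atoms, with the interior atoms doubled. It has degree less than $B$. We have $(-1)^Bf^{(B)}\ge0$, and the node polynomial has sign $(-1)^{B+1}$ on $[0,1]$. The remainder formula gives $f\le g$, so $\int f\le\int g=\mathbb Ef(X_B)$.

Integrating against $\mu$ proves the lower bound. For the three named discounts, $\mu(\{0\})=\lim_rD(r)=0$, and dominated convergence gives the limit.

**Part (c).** The upper bound follows from Theorem 2, since $w_B\sim4/B^2$.

For the lower bound, fix a $k$-set $Y\subset[m]$ and a random $X\in[0,1]$. Mark each irrelevant item independently with probability $X$. List the marked items in uniform order, then a uniformly chosen relevant item, then all remaining items in uniform order.

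If $X$ has density $k(1-u)^{k-1}$, this ranking is uniform. Indeed, it arises by sorting independent uniform positions, with $X$ the least position of a relevant item.

A set without relevant items is uniformly ordered for any $X$. Any other set of at most $B$ items has at most $B-1$ irrelevant members. Given their marks, the law of its order does not depend on $X$. So the probability of each order is a polynomial in $X$ of degree below $B$.

Now take $X$ from (Q2) with $d=\lfloor B/2\rfloor$. The ranking is $B$-uniform, and a relevant item is first whenever $X=0$. Theorem 4 with $m\to\infty$ gives

$$\sup_N\mathsf{price}_{N,B}\ge\frac k{(d+1)(d+k)Z_k}.$$

Choose $k=\lceil B/\ln B\rceil$ and use $Z_k\sim k/\log_2k$.

**Part (d).** The upper bound is Theorem 3. For the lower bound we use the theorem of Paturi (1992): a polynomial within $1/3$ of $\mathbb I(i\le t)$ on $\{0,\dots,n\}$, for an integer $0\le t<n/2$, has degree $\Omega(\sqrt{n(t+1)})$.

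Let $m=\lceil C_2B^2/K\rceil$ for a large absolute constant $C_2$. Suppose a majorant $P$ on $[m]$ has gap at most $D(K)/(10m)$. Then $0\le P-D\le D(K)/10$ at every point. Since $D(\lceil K/2\rceil)\le2D(K)$, the ratio $z(r)=P(r)/D(K)$ lies in $[1,2.1]$ for $\lceil K/2\rceil\le r\le K$, and in $[0,0.1]$ for $K<r\le m$.

The polynomial $z(3-z)/2$ has degree below $2B$ and is within $1/3$ of $\mathbb I(r\le K)$ on $\{\lceil K/2\rceil,\dots,m\}$. Paturi's theorem forces degree $\Omega(\sqrt{Km})=\Omega(\sqrt{C_2}B)$, a contradiction. Hence $e_{m,B}(D)\ge D(K)/(10m)$, and (a) finishes the proof. ∎

### B.6 Proofs of Lemmas

**Proof of Lemma 1.** If $m\le B$, take $\phi=P$. Otherwise put $d=B-1$, $r=r(h;x,A)$ and $r'=r(h;x,S)$. For $i\le d$,

$$\mathbb E\binom{r'-1}i=\binom di\binom{r-1}i\Big/\binom{m-1}i.\tag{8}$$

By Newton's formula, with $\Delta$ the forward difference, an unbiased estimator is

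$$\phi(r')=\sum_{i\le d}\Delta^iP(1)\binom{m-1}i\binom{r'-1}i\Big/\binom di.$$

To bound it, choose $B$ points of $[m]$, at least $m/(4B)$ apart, at which $P\le2B\bar P$. If $m<2B$, take $1,\dots,B$. Otherwise at least $m/2$ points satisfy $P\le2\bar P$, and we take every $\lfloor m/(2B)\rfloor$-th one.

For complex $z$ within distance $m$ of $[1,m]$, Lagrange interpolation gives

$$|P(z)|\le2B\bar P\sum_{i\le d}\frac{(8B)^d}{i!(d-i)!}\le2Be^{16B}\bar P.$$

Now $\Delta^iP(1)=P^{(i)}(\zeta)$ for some $\zeta\in[1,m]$. Cauchy's estimate bounds its absolute value by $2Be^{16B}\bar P\,i!/m^i$. Hence $|\phi|\le2B^2e^{16B}\bar P$. ∎

**Proof of Lemma 2.** Divide the Jacobi polynomial in (Q1) by $d+1$ and square it. If $B$ is even, also multiply by $1-u$. The result $Q$ has degree $B-1$, lies in $[0,1]$ on $[0,1]$, and satisfies $Q(0)=1$. It vanishes at the other atoms, so $\int_0^1Q=\mathbb EQ(X_B)=w_B$.

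Let $u_{(1)}\le\dots\le u_{(m-1)}$ be the order statistics of $m-1$ independent uniform variables, and put $u_{(0)}=0$. Define

$$F_m(r)=\mathbb E\,Q(u_{(r-1)}).$$

Since $\mathbb Eu_{(r-1)}^i=\prod_{i'=0}^{i-1}\frac{r-1+i'}{m+i'}$, this is a polynomial in $r$ of degree below $B$. It lies in $[0,1]$ on $[m]$, with $F_m(1)=1$ and $\sum_{r=2}^mF_m(r)=(m-1)w_B$. So it majorizes $\mathbb I(r=1)$ with gap at most $w_B$.

Next fix $p$. In a list of $m$ items, keep the item of rank $r$, and keep each other item independently with probability $p$. Let $m'$ be the new length and $r'$ the new rank of that item. Put

$$P_p(r)=\mathbb EF_{m'}(r').$$

The law of $m'$ does not depend on $r$. Conditioning on $m'$ and using (8) with $d=m'-1$ shows that $P_p$ agrees on $[m]$ with a polynomial of degree below $B$. Also,

$$1\ge P_p(r)\ge\Pr[r'=1]=(1-p)^{r-1}.$$

If $r$ is uniform, then $r'$ is uniform on $[m']$ given $m'$. So the gap of $P_p$ is an average of the gaps of the $F_{m'}$, and is at most $w_B$. Take $P=\int P_p\,\mu(dp)$.

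For Section 7, replace $F_m(r)$ by $\binom{m-r}{k-1}/\binom{m-1}{k-1}$, where $k=\min(m,B)$. This is the probability of being first in a random sublist of size $k$. Its gap is $1/k-1/m\le1/B$, and the rest of the argument is unchanged. ∎

**Proof of Lemma 3.** If $k\ge m$, take $P=1$. Otherwise put $k'=k+\frac12$, $\theta(r)=\arccos(1-2r/m)$ and $\theta_0=\theta(k')$. On $[0,\pi]$, define

$$\chi(\theta)=\mathbb I(\theta\le\theta_0),\qquad E(\theta)=(1+B|\theta-\theta_0|)^{-4},$$

and extend both functions evenly and $2\pi$-periodically.

Let $\mathcal J$ be the density on $[-\pi,\pi]$ proportional to $(\sin(nt/2)/\sin(t/2))^6$, where $n=\lceil B/3\rceil$. This Jackson kernel is an even trigonometric polynomial of degree below $B$. It satisfies $\int(1+B|t|)^4\mathcal J(t)\,dt\le C_0$ for an absolute constant $C_0$ (DeVore and Lorentz, 1993, Chapter 7).

Markov's inequality gives $|\chi*\mathcal J-\chi|\le C_0E$. The ratio $E(\theta-t)/E(\theta)$ lies between $(1+B|t|)^{-4}$ and $(1+B|t|)^4$. With Jensen's inequality, this gives $E/C_0\le E*\mathcal J\le C_0E$. Therefore

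$$0\le(\chi+C_0^2E)*\mathcal J-\chi\le2C_0^3E.$$

The convolution is a polynomial in $\cos\theta$, and hence in $r$, of degree below $B$. It is a bounded majorant, and it remains to bound $\Sigma=\frac1m\sum_rE(\theta(r))$. Since $\theta'(r)=1/\sqrt{r(m-r)}$,

$$|\theta(r)-\theta_0|\ge\frac{|r-k'|}{\sqrt{m\max(r,k')}}\ge\frac{|r-k'|}m.$$

The weaker inequality and $|r-k'|\ge\frac12$ give $\Sigma\le4\int_0^\infty(1+Bu)^{-4}du=O(1/B)$.

By the stronger inequality, the terms with $r\le3k$ contribute at most

$$\sum_r\frac{3k}{B^2(r-k')^2}=O(k/B^2).$$

For $r>3k$ we have $|\theta(r)-\theta_0|\ge\frac12\sqrt{r/m}$. These terms contribute at most $\int_0^\infty(1+B\sqrt u/2)^{-4}du=O(1/B^2)$. Thus $\Sigma=O(\min(k,B)/B^2)$. ∎

**Proof of Lemma 4.** Gravin et al. (2023, Lemma 2.4) prove the following. For every $\gamma>0$ there are an integer $R$ and a random $m$-subset of $[R]$ such that any two subcollections of its order statistics, of equal size, are within total variation distance $\gamma$.

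Let $\Omega=\{0,\dots,R\}^m$. Draw this set independently of $\pi_Y$, and give item $x$ its $\pi_Y(x)$-th largest element. Call the resulting law $\nu_Y^0$. Define $\nu^0$ in the same way from a uniform ranking.

For $|S|\le B$, the $S$-marginals of both laws are within total variation $\gamma$ of the $|S|$ largest elements placed in uniform order. So the $S$-marginal of $\Delta_Y=\nu_Y^0-\nu^0$ has $\ell_1$ norm at most $4\gamma$.

We now remove this discrepancy. Let $\Pi_S$ set the coordinates outside $S$ to zero, and define the signed measure

$$\kappa_Y=\sum_{|S|\le B}\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}(\Pi_{S'})_\#\Delta_Y,\qquad\|\kappa_Y\|_1\le4\cdot3^m\gamma.$$

Let $f$ depend on at most $B$ coordinates. Möbius inversion gives

$$f=\sum_S\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f\circ\Pi_{S'}.$$

The inner sum vanishes for $|S|>B$, because $S$ then contains a coordinate that $f$ ignores. Hence $\int f\,d\kappa_Y=\int f\,d\Delta_Y$. In particular, $\kappa_Y$ has total mass zero.

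Put $\zeta=\gamma\,\mathrm{Unif}(\Omega)+\sum_Y|\kappa_Y|$ and

$$\nu=\frac{\nu^0+\zeta}{1+\|\zeta\|_1},\qquad\nu_Y=\frac{\nu_Y^0-\kappa_Y+\zeta}{1+\|\zeta\|_1}.$$

These are probability laws with the required marginals, and $\nu$ has full support. For small enough $\gamma$, we have $\nu_Y\ge(1-\delta)\nu_Y^0$. ∎

**Proof of Lemma 5.** We separate large and small terms, as in Montgomery-Smith (1990). Subtract the common means and discard the functions that become zero. Let $p_0$ be the least mass of $\nu$, and put

$$b_q=\max|c_q|,\qquad\gamma=p_0^{3/2}/16,\qquad G=2\gamma^{-2}\ln n.$$

Then $\max c_q\ge p_0b_q$ and $\int c_q^2\,d\nu\ge p_0b_q^2$.

For a nonempty index set $I$, let $\sigma_I^2=\sum_{q\in I}b_q^2$ and $X=\sum_{q\in I}c_q(h_q)$, with $h\sim\nu^{\otimes n}$. We have $p_0\sigma_I^2\le\mathbb EX^2\le\sigma_I^2$ and $\mathbb EX^4\le3\sigma_I^4$. Hölder's inequality gives

$$\mathbb EX_+=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge4\gamma\sigma_I.$$

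By the Cauchy–Schwarz inequality,

$$\Pr[X\ge2\gamma\sigma_I]\ge4\gamma^2.\tag{9}$$

If at most $G$ functions remain, take $\tau=\sum_q\max c_q$. The two probabilities in the lemma are then $0$ and at least $p_0^G$.

Otherwise choose $\lambda>0$ with $\sum_q\min(1,b_q^2/\lambda^2)=G$. Let $A=\{q:b_q>\lambda\}$ and $\sigma^2=\sum_{q\notin A}b_q^2$, so that $|A|+\sigma^2/\lambda^2=G$. Set

$$\tau=\sum_{q\in A}\max c_q+\gamma\sigma^2/\lambda.$$

*Under $\nu^{\otimes n}$.* Split the indices outside $A$ greedily into at most $G+1$ blocks with $\sigma_I^2\le2\lambda^2$. Each block satisfies $2\gamma\sigma_I\ge\gamma\sigma_I^2/\lambda$. By independence and (9),

$$\Pr[c\ge\tau]\ge p_0^G(4\gamma^2)^{G+1}\ge n^{-C_1},$$

where $C_1$ depends only on $p_0$.

*Under $\otimes_q\nu_q$.* For $q\in A$, the variable $Y_q=\max c_q-c_q(h_q)$ lies in $[0,2b_q]$ and has mean at least $p_0b_q$. Using $e^{-u}\le1-u/2$ on $[0,1]$,

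$$\mathbb Ee^{-\gamma Y_q/\lambda}\le\mathbb Ee^{-\gamma Y_q/b_q}\le1-\gamma p_0/2\le e^{-\gamma^2/2}.$$

Applying Hoeffding's lemma to the other terms gives

$$\Pr[c>\tau]\le\mathbb Ee^{\gamma(c-\tau)/\lambda}\le\exp\Big(-\frac{\gamma^2}2\Big(|A|+\frac{\sigma^2}{\lambda^2}\Big)\Big)=\frac1n.\qquad\blacksquare$$
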